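# Sharp exponents for the linear fractional relaxation on ratio boxes with safe denominator tightening

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Sun, Qiao and Gao minimize a sum of $p$ linear ratios by branching on the ratio values and bounding with a relaxation that has one common denominator. Their iteration bound has order $\epsilon^{-(p-1)}$. We ask how far the exponent falls if the denominator ranges are tightened but never split. We fix $p$, bound the ranges of the ratios and of the quotients of denominators, and count linear programs. With their common denominator, tightening by feasibility leaves the exponent unchanged, while one tightening against the incumbent per node lowers it to $\max\{p-2,1/2\}$. If boxes may overlap and each may choose its common denominator, the exponent falls, up to logarithmic factors, to
$$\sigma=p-1-\frac12\min_{m\in\mathbb Z_{\ge1}}\Big(\frac{p-1}{m}+m-1\Big)=p-\sqrt p+O(1).$$
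Both new exponents are optimal in their respective settings among methods that use this relaxation, subdivide only ratio values, and never cut off a global minimizer when tightening. The upper bounds need no nondegeneracy assumption.

**Keywords:** global optimization; fractional program; branch and bound; bound tightening

**Mathematics Subject Classification:** 90C26, 90C32

## 1. Introduction

We consider the sum-of-linear-ratios problem
$$\text{(SLR)}\qquad \varphi^*=\min_{x\in\mathcal X}\varphi(x),\qquad \varphi=\sum_{i=1}^p r_i,\qquad r_i=\frac{f_i}{d_i}.$$
Here $p\ge2$, $\mathcal X$ is a nonempty polytope, $f_i,d_i$ are affine, and $d_i>0$ on $\mathcal X$. Let $\Delta>0$ and $\kappa>1$ be such that each $r_i$ varies by at most $\Delta$ on $\mathcal X$, and each $d_i/d_j$ varies by a factor of at most $\kappa$.

A single ratio reduces to a linear program (LP) by the Charnes–Cooper transformation (CCT) [2], whereas SLR is NP-hard [3]. Bounds on ratios are linear constraints, which makes the space of ratio values attractive for branch and bound (BB). Falk and Palocsay [4] worked in this space, and Kuno [5] bounded each ratio on a trapezoid. Recent algorithms combine such bounds with the CCT [1, 6].

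In the linear fractional relaxation of Zhang, Sun, Qiao and Gao [1], the error of the $i$th ratio is at most
$$(\overline\mu_i-\underline\mu_i)(1-L_i/U_i),\qquad\text{where }\ \underline\mu_i\le r_i\le\overline\mu_i,\quad L_i\le d_i/d_p\le U_i .$$
Their algorithm shrinks the first factor by branching and updates the second from the current box. Their $O(\epsilon^{-(p-1)})$ bound gains nothing in order from this update. We ask: **how much of the exponent can the second factor remove?**

Bound tightening is standard in global optimization [7]. The closest theory that we know concerns the limits of iterated reduction [8] and the convergence order of reduced-space relaxations [9]. Recent worst-case analyses, such as [10], treat tightening as a practical acceleration only. We know of no earlier proof that it lowers a worst-case exponent for SLR.

We give three answers.

1. With the common denominator $d_p$ and bounds valid for all feasible points of a box, the exponent $p-1$ is attained (Theorem 3.1).
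2. One tightening against the incumbent per iteration lowers it to $\tau=\max\{p-2,1/2\}$ (Theorems 2.3 and 3.2).
3. With overlapping boxes, each having its own common denominator, it falls to $\sigma$, up to logarithmic factors (Theorems 2.8 and 3.3).

The lower bounds matching items 2 and 3 apply to *safe* nodes, whose denominator bounds hold at every global minimizer in their ratio box. Methods that split other quantities, such as the conic and quadratic methods of [11, 12], lie outside this class. For errors quadratic in the edge length, the grid count of [13] gives the exponent $(p-1)/2$, which we do not improve. Our results show that safe ratio boxes reach that exponent exactly when $p\le3$.

The proofs use a monotonicity relation between the ratios and the logarithms of the denominators. It is a fractional analogue of the monotonicity of contact sets in Fitzpatrick's theory [14]. We combine it with Minty's change of variables [15] and a packing argument modelled on that for Macbeath regions [16].

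Section 2 develops the algorithms and their complexity. Section 3 gives the worst-case instances, and Section 4 concludes.

## 2. Theoretical framework

Throughout, $0<\epsilon\le1/2$, and $|\cdot|$ is the Euclidean norm. The symbols $C$, $O$, $\lesssim$ and $\asymp$ involve constants depending only on $p,\Delta,\kappa$.

### 2.1. Equivalent problem

Put $k=p-1$ and
$$e=\varphi-\varphi^*,\qquad \mu=(r_1,\dots,r_k),\qquad b_{ij}=\ln(d_i/d_j),\qquad b=(b_{1p},\dots,b_{kp}).$$
The CCT $x\mapsto(x,1)/d_p(x)$ gives an equivalent problem on a polytope, with the same $r_i$ and $b_{ij}$. In the proofs of this section we therefore assume $d_p\equiv1$. The initial box is $\mathcal H^0=\prod_{i=1}^p[\min r_i,\ \min r_i+\Delta]$.

### 2.2. Linear fractional relaxation and tightening

A *node* $N$ consists of a positive affine function $g$, called its common denominator, a box $\prod_{i=1}^p[\underline\mu_i,\overline\mu_i]$, and intervals $[L_i,U_i]\subset(0,\infty)$. Write $v_i=d_i/g$. Let $\mathcal X(N)$ be the set of feasible points with $r$ in the box and $L_i\le v_i\le U_i$ for all $i$. Define
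$$\psi_N=\sum_{i=1}^p\max\Big\{\overline\mu_i+(r_i-\overline\mu_i)\frac{v_i}{L_i},\ \underline\mu_i+(r_i-\underline\mu_i)\frac{v_i}{U_i}\Big\},\qquad \mathcal{LB}(N)=\min_{\mathcal X(N)}\psi_N .$$
After the CCT with denominator $g$, this minimization is an LP.

When $g=d_j$ we take $L_j=U_j=1$, so that the $j$th term is $r_j$ itself. The case $j=p$ is the relaxation of [1], with the bounds on $v_i$ imposed explicitly. On $\mathcal X(N)$,
$$\varphi-\psi_N=\sum_i\min\Big\{(\overline\mu_i-r_i)\Big(\frac{v_i}{L_i}-1\Big),\ (r_i-\underline\mu_i)\Big(1-\frac{v_i}{U_i}\Big)\Big\}.\tag{2.1}$$
Each term is nonnegative, and the sum is at most
$$G(N)=\sum_i(\overline\mu_i-\underline\mu_i)\ln(U_i/L_i).$$

Let $\mathcal{UB}\ge\varphi^*$ be the incumbent value. To *refresh* $N$ is to replace each $[L_i,U_i]$ by the range of $v_i$ on
$$\mathcal Y(N)=\{x\in\mathcal X(N):\psi_N(x)\le\mathcal{UB}\}.$$
For $g=d_j$ this takes $2k$ LPs. It removes no global minimizer. If $\mathcal X(N)$ or $\mathcal Y(N)$ is empty, we set $\mathcal{LB}(N)=+\infty$.

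A node is *safe* if every global minimizer with ratio vector in its box belongs to $\mathcal X(N)$. An *$\epsilon$-cover* is a family of nodes with $\mathcal{LB}(N)\ge\varphi^*-\epsilon$ whose sets $\mathcal X(N)$ together contain all global minimizers.

Suppose a BB method splits only ratio intervals and its reductions retain all minimizers. By induction its nodes are safe, and at termination its leaves form a safe $\epsilon$-cover.

### 2.3. Structure of near-optimal points

**Theorem 2.1.** *For all $x,y\in\mathcal X$,*
$$\langle\mu(x)-\mu(y),\,b(x)-b(y)\rangle\ge-2\ln(8k^2\kappa^k)\,\big(e(x)+e(y)\big).$$

*Proof.* Let $x_t=(1-t)x+ty$ and
$$\vartheta(t)=\sum_{i=1}^k\big(r_i(y)-r_i(x)\big)\frac{d_i(y)-d_i(x)}{d_i(x_t)}.$$
The inner product equals $\int_0^1\vartheta$. Direct calculation gives
$$0\le e(x_t)=(1-t)e(x)+te(y)+t(1-t)\vartheta(t).$$
Hence the negative part satisfies $\vartheta^-(t)\le e(x)/t+e(y)/(1-t)$.

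For a polynomial $P$ of degree less than $k$, the Legendre expansion on $[0,1]$ gives $\|P\|_\infty\le k\|P\|_2$, and so $\|P\|_\infty\le k^2\|P\|_1$. Applying this to $P=\vartheta\prod_{i\le k}d_i(x_t)$ yields $\|\vartheta\|_\infty\le K\|\vartheta\|_1$, where $K=k^2\kappa^k$.

We may assume $\int\vartheta<0$. Put $A=\int\vartheta^-$, so that $\|\vartheta\|_\infty\le2KA$. The two end intervals of length $1/(8K)$ contribute at most $A/2$ to $A$. The rest contributes at most $(e(x)+e(y))\ln(8K)$. Since $\int\vartheta\ge-A$, the result follows. □

The next lemma limits how often the denominators can vary widely among near-optimal points with nearby ratios.

Let $0<\eta\lesssim1$. An *$\eta$-patch* is a nonempty compact set $S\subseteq\mathcal X$ such that, for all $x,y,x',y'\in S$,
$$e(x)\lesssim\eta,\qquad|\mu(x)-\mu(y)|\lesssim\sqrt\eta,\qquad|\langle\mu(x)-\mu(y),b(x')-b(y')\rangle|\lesssim\eta.\tag{2.2}$$
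The implied constants are the same for all patches in a family.

Fix $\mu_S\in\mu(S)$. John's theorem [17] gives a point $\beta_S$ and a centered, possibly flat, ellipsoid $\mathcal E_S$ with
$$\beta_S+2\mathcal E_S\subseteq\operatorname{conv}b(S)\subseteq\beta_S+2k\mathcal E_S .$$
Let $a_1\ge\dots\ge a_k$ be the semi-axes of $\mathcal E_S$, each increased by $\sqrt\eta$, and put $\pi_S=\prod_la_l$. Let $R_S$ be the centered box with the same axes and half-sides $\eta/a_l$. Then
$$|\delta|\lesssim\sqrt\eta\ \text{ and }\ \max_{y\in\mathcal E_S}\langle\delta,y\rangle\lesssim\eta\quad\Longrightarrow\quad\delta\in CR_S.\tag{2.3}$$

**Lemma 2.2.** *Every finite ordered family of $\eta$-patches has a subfamily of leaders with $\sum\pi_S\lesssim1$ and the following property. Each patch $S'$ has a leader $S$, not later in the order, such that $\operatorname{conv}\mu(S')$ meets $\mu_S+CR_S$.*

*Proof.* Let $\Gamma_S=\operatorname{conv}\{(\mu(x),b(x)):x\in S\}$ and $\Phi(\mu,\beta)=\langle\mu,\beta\rangle$. Write $\bar\zeta\in\Gamma_S$ and $\bar\zeta'\in\Gamma_{S'}$ as the means of independent random generating points $\zeta,\zeta'$. Theorem 2.1 and (2.2) give
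$$\Phi(\bar\zeta-\bar\zeta')=\mathbb E\Phi(\zeta-\zeta')-\mathbb E\Phi(\zeta-\bar\zeta)-\mathbb E\Phi(\zeta'-\bar\zeta')\ge-C\eta.\tag{2.4}$$

Let $M_S$ be the $\sqrt\eta$-neighborhood of $\mu_S+\beta_S+\mathcal E_S$. Go through the family in order, and make $S$ a leader if $M_S$ misses the sets of all earlier leaders. The leaders' sets are disjoint, have volumes $\gtrsim\pi_S$, and lie in a region of diameter $O(1)$. Thus $\sum\pi_S\lesssim1$.

Given $S'$, take a leader $S$, not later, with $M_S\cap M_{S'}\ne\emptyset$. There are $\beta\in\beta_S+\mathcal E_S$ and $(\mu_S+\delta,\beta')\in\Gamma_{S'}$ such that $\beta'-\beta=-\delta+O(\sqrt\eta)$.

For $y\in\mathcal E_S$, choose $\rho$ with $(\mu_S+\rho,\beta+y)\in\Gamma_S$. By (2.2), $|\rho|\lesssim\sqrt\eta$ and $|\langle\rho,y\rangle|\lesssim\eta$. So (2.4) gives
$$|\delta|^2+\langle\delta,y\rangle\le C\sqrt\eta\,|\delta|+C\eta .$$
Taking $y=0$ shows $|\delta|\lesssim\sqrt\eta$. Then $\langle\delta,y\rangle\lesssim\eta$ for all $y\in\mathcal E_S$, and (2.3) applies. □

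### 2.4. Branch-and-bound algorithm with a fixed common denominator

**Algorithm 1.** Start with the node having $g=d_p$, box $\mathcal H^0$, and the exact ranges of the $v_i$. Solve its relaxation and take the solution as incumbent. Repeat the following steps.

1. Select a listed node $N$ of least $\mathcal{LB}$. If $\mathcal{UB}-\mathcal{LB}(N)\le\epsilon$, return the incumbent.
2. Refresh $N$ once.
3. Replace $N$ by two children, bisecting the longest of its first $k$ edges. Ties go to the lowest index.
4. Solve both relaxations, and use their solutions to update the incumbent.

**Theorem 2.3.** *Algorithm 1 finds an $\epsilon$-optimal point and a safe $\epsilon$-cover in $O(\epsilon^{-\tau})$ iterations of $2p$ LPs each, where $\tau=\max\{p-2,1/2\}$.*

*Proof.* The listed nodes are safe and contain all minimizers. Hence the selected node has $\mathcal{LB}(N)\le\varphi^*$, which proves correctness.

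We regard boxes as subsets of $\mathbb R^k$. For a node entering Step 2, let $h$ be its longest edge, $\omega=\max_i\ln(U_i/L_i)$, and $\gamma=kh\omega\ge G(N)$. Its LP solution has been evaluated, so
$$\epsilon<\mathcal{UB}-\mathcal{LB}(N)\le\gamma\lesssim1,\qquad e\le2\gamma\ \text{ on }\mathcal Y(N).$$
Call the node *stalled* if the refreshed value of $\omega$ exceeds $\omega/8$.

We claim that $O(\eta^{-\tau})$ stalled nodes have $\gamma\in(\eta/2,\eta]$. The whole bisection tree has $O(\eta^{-k/2})$ boxes with $h>\sqrt\eta$, and $k/2\le\tau$. So consider those with $h\le\sqrt\eta$.

For each such node, $\mathcal Y(N)$ contains two points whose $b$-vectors are at distance $\asymp\omega\asymp\eta/h$. They form an $\eta$-patch $S$. Here $\pi_S\asymp\omega\eta^{(k-1)/2}$, and $R_S$ has half-sides of orders $h,\sqrt\eta,\dots,\sqrt\eta$.

Apply Lemma 2.2 in order of increasing $h$. A node led by $S$ has longest edge $h'\in[h,\sqrt\eta]$, and its box meets $\mu_S+CR_S$. By volume, each dyadic value of $h'$ allows $O((\sqrt\eta/h')^{k-1})$ boxes. Summing over $h'$ and using $\omega\lesssim1$, the number of nodes led by $S$ is
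$$\lesssim(\omega/\sqrt\eta)^{\max\{k-1,1\}}\lesssim\eta^{-\tau}\pi_S .$$
Summing over the leaders proves the claim.

Now charge each processed node to its nearest stalled proper ancestor $N$. If it lies $t$ levels below $N$, then $\epsilon<8^{1-t}\gamma(N)$. So $N$ receives at most $4(\gamma(N)/\epsilon)^{1/3}$ charges. In the same way, $O(\epsilon^{-1/3})$ processed nodes have no such ancestor. Since $\tau>1/3$, the total is
$$\lesssim\epsilon^{-1/3}+\sum_{s\ge1}2^{s/3}(2^s\epsilon)^{-\tau}\lesssim\epsilon^{-\tau}.\qquad\square$$

### 2.5. Choosing the common denominator

If many denominators are nearly proportional on the near-optimal points of a box, using one of them as $g$ permits long edges. Otherwise $b$ traces a curve that extends in many directions, and Lemma 2.2 makes this situation rare. The exponent $\sigma$ balances these two effects.

Suppose $\ell\le\varphi^*\le\mathcal{UB}$, where $\lambda=\mathcal{UB}-\ell\in(\epsilon,p\Delta]$. The ratio vectors of all minimizers lie in
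$$\Sigma=\Big\{\xi\in\mathcal H^0:\ \ell\le\sum_i\xi_i\le\mathcal{UB}\Big\}.$$
A *cell* with index $j$ is a box whose $j$th edge is that of $\mathcal H^0$ and whose other edges are dyadic subintervals of those of $\mathcal H^0$.

To *test* a cell, start with $g=d_j$ and the ranges of the $v_i$ on $\mathcal X$. Refresh $T$ times, then solve the relaxation. Here $T\ge0$ is the least integer with $13^{-T}k\Delta\ln\kappa\le\lambda/6$.

We now attach a cell to each $\xi\in\Sigma$. Put $q=\binom p2$, and let $\mathbf e_i$ be the unit vectors. For $h=(h_{ij})\in[0,\sqrt\lambda]^q$, indexed by unordered pairs, define
$$P_h=\Big\{\sum_{i<j}t_{ij}(\mathbf e_i-\mathbf e_j):|t_{ij}|\le h_{ij}\Big\},\qquad E(x)=\lambda+\operatorname{dist}_{\ell_1}\big(r(x),\xi+P_h\big),$$
$$F_{ij}=\max_{x,y\in\mathcal X}\frac{|b_{ij}(x)-b_{ij}(y)|}{E(x)+E(y)}.$$
Vectors in $P_h$ have coordinate sum zero, so $e\le E$. Each $F_{ij}$ is continuous in $h$. By Brouwer's theorem we can fix $h$ with
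$$1/h_{ij}=\lambda^{-1/2}+F_{ij}\qquad\text{for all pairs}.\tag{2.5}$$
In particular $h_{ij}F_{ij}\le1$ and $\lambda\lesssim h_{ij}\le\sqrt\lambda$.

Choose $j$ to maximize $\prod_{i\ne j}h_{ij}$. Let $\mathcal H(\xi)$ be a cell with index $j$ that contains $\xi$ and whose $i$th edge, for $i\ne j$, is as long as possible without exceeding $h_{ij}/(26k)$. These edges have length $\asymp h_{ij}$. All edges thus have length at least $c_0\lambda$, for some $c_0=c_0(p,\Delta,\kappa)>0$.

**Lemma 2.4.** *The test of $\mathcal H(\xi)$ ends with $\mathcal{LB}=+\infty$ or with $G\le\lambda/3$.*

*Proof.* For every $\zeta\in\mathbb R^p$,
$$\zeta-\xi=\sum_{i\ne j}(\zeta_i-\xi_i)(\mathbf e_i-\mathbf e_j)+\Big(\sum_i\zeta_i-\sum_i\xi_i\Big)\mathbf e_j.\tag{2.6}$$
On $\mathcal Y(N)$ we have $\ell\le\varphi\le\mathcal{UB}+G$, so (2.6) gives $E\le2\lambda+G$. A refresh therefore yields $\ln(U_i/L_i)\le2F_{ij}(2\lambda+G)$. The new value of $G$ is at most
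$$\frac{2\lambda+G}{13}=\frac\lambda6+\frac{G-\lambda/6}{13}.$$
Initially $G\le k\Delta\ln\kappa$, and the choice of $T$ completes the proof. □

**Lemma 2.5.** *Let $x_0$ minimize $E$, and put $\eta=E(x_0)$, so that $\lambda\le\eta\lesssim1$. There is $y\in\mathcal X$ such that $E\lesssim\eta$ on the segment $S=[x_0,y]$, and the numbers $w_i=d_i(y)/d_i(x_0)$ satisfy $|w_i-w_j|\gtrsim\eta F_{ij}$ for all pairs.*

*Proof.* Rescale each pair $f_i,d_i$ so that $d_i(x_0)=1$. This changes neither ratios nor differences of $b$. Now $d_i\asymp1$ and
$$|d_i(x)-d_j(x)|\asymp|b_{ij}(x)|\le2F_{ij}E(x).\tag{2.7}$$

We first show that every convex combination $\bar x=\sum_s\alpha_sx_s$ of feasible points satisfies
$$E(\bar x)\lesssim\bar E:=\sum_s\alpha_sE(x_s).\tag{2.8}$$
We have $r_i(\bar x)=\sum_s\alpha_{si}r_i(x_s)$, with probability weights $\alpha_{si}=\alpha_sd_i(x_s)/d_i(\bar x)\le\kappa\alpha_s$. By (2.7) and the affinity of $d_i-d_j$,
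$$\sum_s|\alpha_{si}-\alpha_{sj}|\lesssim F_{ij}\bar E.$$
Write $r(x_s)=\xi+\sum t^s_{ij}(\mathbf e_i-\mathbf e_j)+O(E(x_s))$, where $|t_{ij}^s|\le h_{ij}$. Then
$$r(\bar x)=\xi+\sum_{i<j}\sum_st^s_{ij}(\alpha_{si}\mathbf e_i-\alpha_{sj}\mathbf e_j)+O(\bar E).$$
Replacing $\alpha_{sj}$ by $\alpha_{si}$ puts the double sum in $P_h$. It changes the sum by $O(\bar E)$, because $h_{ij}F_{ij}\le1$. This proves (2.8).

One member $y_{ij}$ of a pair attaining $F_{ij}$ has $|b_{ij}(y_{ij})|\ge F_{ij}E(y_{ij})$. For uniformly random $\theta\in[0,1]^q$, set
$$y=x_0+\frac1q\sum_{i<j}\theta_{ij}\frac{\eta}{E(y_{ij})}(y_{ij}-x_0).$$
Every point of $[x_0,y]$ is a convex combination with $\bar E\le2\eta$, so (2.8) gives the first assertion.

The difference $w_i-w_j$ is linear in $\theta$, and its coefficient of $\theta_{ij}$ has modulus $A_{ij}\gtrsim\eta F_{ij}$. The event $|w_i-w_j|<A_{ij}/(4q)$ has probability at most $1/(2q)$. Some $\theta$ avoids all $q$ events. □

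Let $W$ be the projection of $P_h+[-\eta,\eta]^p$ onto the first $k$ coordinates. Then
$$\mu(S)\subseteq(\xi_1,\dots,\xi_k)+CW.\tag{2.9}$$
On $S$, each $b_{ij}$ varies by $O(\min\{1,\eta/h_{ij}\})$. So every $\delta\in W$ satisfies $|\delta|\lesssim\sqrt\eta$ and $|\langle\delta,b(x)-b(x')\rangle|\lesssim\eta$ for $x,x'\in S$. Hence $S$ is an $\eta$-patch, and (2.3) gives
$$W\subseteq CR_S.\tag{2.10}$$

**Lemma 2.6.** *For this patch and every $I\subseteq\{1,\dots,p\}$ of size $m\ge1$,*
$$a_1\cdots a_{m-1}\gtrsim\prod_{\{i,j\}\subseteq I}\big(|w_i-w_j|+\sqrt\eta\big).$$

*Proof.* We use induction on $m$, the case $m=1$ being trivial. If some pair in $I$ has $|w_i-w_j|\le\sqrt\eta$, delete $i$ from $I$. The claim then follows because $a_{m-1}\ge\sqrt\eta$ and every factor on the right is $O(1)$.

Otherwise fix $o\in I$ and put $u_i=w_i-1$. Consider the curve
$$t\mapsto\big(b_{io}((1-t)x_0+ty)\big)_{i\in I\setminus\{o\}}.$$
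Its derivative has entries $(u_i-u_o)/((1+tu_i)(1+tu_o))$. By Cauchy's formula, the determinant of the derivatives at $t_1<\dots<t_{m-1}$ is, up to a fixed sign,
$$\frac{\prod_{l<l'}(t_{l'}-t_l)\ \prod_{\{i,j\}\subseteq I}|w_i-w_j|}{\prod_l\prod_{i\in I}(1+t_lu_i)}.$$
Integrate over $t_l\in[\frac{l-1}{m-1},\frac l{m-1}]$. This gives the determinant of consecutive chords, so $m$ points of the curve span a simplex of volume $\gtrsim\prod|w_i-w_j|$. The simplex lies in the image of $\beta_S+2k\mathcal E_S$ under a linear map of norm $O(1)$. Its volume is therefore $\lesssim a_1\cdots a_{m-1}$. □

**Lemma 2.7.** *There are $O(\lambda^{-\sigma}\log^{q+1}(1/\epsilon))$ distinct cells $\mathcal H(\xi)$ with $\xi\in\Sigma$.*

*Proof.* Keep one $\xi$ for each cell. Group these points by the index $j$, the edge lengths of the cell, and the integer parts of $\log_2\eta$ and of all $\log_2h_{ii'}$. There are $O(\log^{q+1}(1/\epsilon))$ groups. Within a group, replace each $\eta$ by the largest one, which changes only constants. Apply Lemma 2.2 to the segments of the group.

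For each cell, drop the constraint on $\zeta_j$, intersect with $\sum\zeta_i=\varphi^*$, and project onto the first $k$ coordinates. These slices have disjoint interiors and volume $\asymp\prod_{i\ne j}h_{ij}$. By (2.6), the slice of $\mathcal H(\xi)$ lies in $(\xi_1,\dots,\xi_k)+W$.

The sets $W$ in a group agree within a factor of two. So (2.9) and (2.10) place all slices led by $S$ in $\mu_S+CR_S$, a set of volume $O(\eta^k/\pi_S)$. Their number is $O(\pi_S\Lambda)$, where, in terms of the leader's data,
$$\Lambda=\prod_{l=1}^k\frac{\eta}{a_l^2}\cdot\prod_{i\ne j}\frac1{h_{ij}}.$$
Since $\sum\pi_S\lesssim1$, it remains to prove $\Lambda\lesssim\lambda^{-\sigma}$.

Let $D$ be the geometric mean of the $q$ numbers $D_{ii'}=\lambda/h_{ii'}$. The choice of $j$ gives $\prod_{i\ne j}h_{ij}^{-1}\le(D/\lambda)^k$. By (2.5) and Lemma 2.5,
$$|w_i-w_{i'}|+\sqrt\eta\gtrsim\eta F_{ii'}+\sqrt\eta\ge\sqrt{\eta/\lambda}\,D_{ii'}.$$
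By averaging, some $I$ of size $m$ has $\prod_{\{i,i'\}\subseteq I}D_{ii'}\ge D^{\binom m2}$. Apply Lemma 2.6 to this $I$. Using $\binom m2\ge m-1$, $\eta\ge\lambda$ and $a_l^2\ge\eta$, we get
$$\Lambda\lesssim\lambda^{m-1-k}D^{\,k-m(m-1)}\qquad(1\le m\le p).\tag{2.11}$$

Let $m$ attain the minimum in the definition of $\sigma$. Then $m(m-1)\le k\le m(m+1)$ and $m+1\le p$. Take the geometric mean of (2.11) for $m$ and $m+1$, giving the latter the weight $(k-m(m-1))/(2m)$. The power of $D$ cancels, leaving $\lambda^{-\sigma}$. □

### 2.6. Covering algorithm with a variable common denominator

The algorithm does not need the fixed point (2.5), since it can try every cell shape.

**Algorithm 2.** Set $\ell=\sum_i\min r_i$ and take any feasible incumbent. While $\lambda=\mathcal{UB}-\ell>\epsilon$, run the following phase, starting with no marked cells.

1. If the marked cells cover $\Sigma$, replace $\ell$ by $\ell+\lambda/3$ and end the phase.
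2. Pick an uncovered $\xi\in\Sigma$. Test every cell, of every index, that contains $\xi$ and has all edges of length at least $c_0\lambda$.
3. If a test returns a point with $\varphi\le\ell+2\lambda/3$, make it the incumbent and end the phase.
4. Mark the tested cells with $\mathcal{LB}>\ell+\lambda/3$, and go to Step 1.

Searching for an uncovered point involves only $\Sigma$ and the marked cells. This bookkeeping is not included in the count below.

**Theorem 2.8.** *Algorithm 2 finds an $\epsilon$-optimal point and a safe $\epsilon$-cover using $O(\epsilon^{-\sigma}\log^{q+p+1}(1/\epsilon))$ LPs.*

*Proof.* Tests retain all minimizers in their cells, so $\ell\le\varphi^*\le\mathcal{UB}$ throughout. The last phase that raises $\ell$ supplies the cover. If there is no such phase, the root node does, since its lower bound is at least the initial $\ell$.

Step 2 tests $\mathcal H(\xi)$. By Lemma 2.4, either this cell is marked or the phase ends. Different picks in a phase therefore have different cells $\mathcal H(\xi)$, and Lemma 2.7 bounds their number.

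Each pick needs $O(\log^k(1/\epsilon))$ tests of $O(\log(1/\epsilon))$ LPs each. Each phase multiplies $\lambda$ by at most $2/3$, so the sum of $\lambda^{-\sigma}$ over the phases is $O(\epsilon^{-\sigma})$. □

## 3. Worst-case instances

In each problem below, $\Delta$ and $\kappa$ are bounded in terms of $p$ alone.

### 3.1. Fixed common denominator

The first two problems minimize $\varphi=\sum_{i=1}^ku_i/v_i+w$, with $d_p=1$, subject to $|u_i|\le v_i$, $1\le v_i\le3$, and one further condition.

**Problem 1.** $\ \sum_i(|v_i-2|-u_i/2)\le w\le3k$.

**Problem 2.** $\ |\sum_iu_i|+\sum_i|v_i-v_1|\le w\le5k$.

**Theorem 3.1.** *Consider an $\epsilon$-cover of Problem 1 with $g=d_p$. Suppose the denominator bounds of each node hold at every feasible point whose first $k$ ratios satisfy that node's ratio bounds. Then the cover has at least $(k/(3\epsilon))^k$ nodes.*

*Proof.* We have $\varphi\ge\frac12\sum|v_i-2|\ge0$. Every $\mu\in[-1,1]^k$ occurs at the minimizer $v=2\cdot\mathbf 1$, $u=2\mu$, $w=-\sum\mu_i$. It also occurs at feasible points with any $v\in[1,3]^k$. Thus every nonempty node has $L_i\le1$ and $U_i\ge3$.

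Intersect the first $k$ edges of such a node with $[-1,1]$, and call the resulting lengths $\delta_i$. At the minimizer over the center, (2.1) gives $\sum\delta_i/6\le\epsilon$. The node therefore covers volume at most $(6\epsilon/k)^k$ out of $2^k$. □

On Problem 1 the algorithm of [1] has $L_i=1$ and $U_i=3$, and its stated iteration bound is $(4k/(3\epsilon))^k$, up to rounding. That order is therefore attained.

**Theorem 3.2.** *For $p\ge3$, every safe $\epsilon$-cover of Problem 2 with $g=d_p$ has $\gtrsim\epsilon^{-(p-2)}$ nodes.*

*Proof.* The identity $\sum u_i/v_i=\sum u_i/v_1+\sum r_i(v_1-v_i)/v_1$ shows that $\varphi\ge0$. Let $\mu\in[-1,1]^k$ have sum zero. All points $(s\mu,s\mathbf 1,0)$ with $1\le s\le3$ are minimizers with ratio vector $(\mu,0)$, so a safe node containing one contains them all.

At $s=2$, (2.1) shows that each $\mu_i$ is within $3\epsilon$ of an endpoint of its interval. A node thus covers only those $\mu$ that lie within $O(\epsilon)$ of one of $2^k$ corners. The set to be covered has dimension $k-1$. □

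The case $p=2$, where $\tau=\sigma=1/2$, follows from the next theorem.

### 3.2. Arbitrary common denominators

Let $m$ attain the minimum defining $\sigma$. For small $\epsilon$, put
$$M=\lfloor\epsilon^{-1/(2m)}\rfloor,\qquad h=M^{1-2m},\qquad Y_l(\xi)=\sum_{i=1}^pi^l\xi_i .$$
Let $\mathcal B(\rho)$ consist of the $\xi\in h\mathbb Z^p$ with $\sum\xi_i=0$ and $\|\xi\|_\infty\le\rho/(10p)$ that admit representations
$$Y_l(\xi)=z_lM^{-l}+s_lM^{l-2m},\qquad z_l\in\mathbb Z,\quad|s_l|\le\rho\qquad(1\le l<m).\tag{3.1}$$
For $\rho=5p$ and large $M$ these representations are unique. Put $\chi_\xi(t)=1+\delta\sum_{l<m}s_lt^l$, where $\delta>0$ is a small constant depending only on $p$.

**Problem 3.** Let $\mathcal X$ be the simplex of probability distributions on $\mathcal B(5p)$, and let
$$d_i=\mathbb E\big[(1+\xi_i)\chi_\xi(i/M)\big],\qquad f_i=\mathbb E\big[\xi_i(1+\xi_i)\chi_\xi(i/M)\big].$$

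For large $M$ we have $\chi_\xi(i/M)\in[\frac12,\frac32]$, so $\Delta=1$ and $\kappa=81$ are admissible. This instance depends on $\epsilon$.

**Theorem 3.3.** *For all sufficiently small $\epsilon$, every safe $\epsilon$-cover of Problem 3 has $\gtrsim\epsilon^{-\sigma}$ nodes, whatever common denominator each node uses.*

*Proof.* **Step 1: every vertex is a minimizer.** The vertex $\xi$ has $r=\xi$ and $\varphi=0$. We must show $\varphi\ge0$ at every distribution.

Fix $i$, and write $\zeta=\xi_i-\mathbb E\xi_i$, $\chi=\chi_\xi(i/M)$ and $A_i=\mathbb E[\zeta\chi]/\mathbb E\chi$. Then
$$r_i=\mathbb E\xi_i+A_i+\frac{\mathbb E[(\zeta-A_i)^2\chi]}{d_i}\ge\mathbb E\xi_i+A_i+\frac29\operatorname{Var}\xi_i .$$
Let a dot denote the difference between two independent draws, and let $\bar\chi(t)=\mathbb E\chi_\xi(t)$. Summing over $i$ gives
$$2\varphi\ge\mathbb E\Big[\sum_i\dot\xi_i\frac{\dot\chi(i/M)}{\bar\chi(i/M)}+\frac29|\dot\xi|^2\Big].\tag{3.2}$$

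We show that the bracket is always nonnegative. In this step $C$ is independent of $\delta$. Expand $\dot\chi/\bar\chi=\delta\sum_{l\ge1}\alpha_lt^l$. The coefficients of $1/\bar\chi-1$ have absolute sum at most $C\delta$. Hence
$$\sum_l|\alpha_l-\dot s_l|\le C\delta|\dot s|,$$
where $\dot s_l=0$ for $l\ge m$. The sum in (3.2) equals $\delta\sum_l\alpha_lM^{-l}\dot Y_l$. Using (3.1), we split it into three parts.

- The terms containing $\dot s_l$ give $\delta M^{-2m}\sum_{l<m}\alpha_l\dot s_l\ge\frac\delta2M^{-2m}|\dot s|^2$.
- If $\dot z_l\ne0$, then $|\dot z_l|M^{-l}\le2|\dot Y_l|\le C|\dot\xi|$ for large $M$. Since $|\dot z_l|\le\dot z_l^2$, the terms $\delta\alpha_lM^{-2l}\dot z_l$ give at least $-C\delta|\dot\xi|^2$.
- For $l\ge m$ we have $M^{-l}|\dot Y_l|\le CM^{-m}|\dot\xi|$. These terms give at least $-C\delta^2M^{-m}|\dot s||\dot\xi|\ge-C\delta^2(M^{-2m}|\dot s|^2+|\dot\xi|^2)$.

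For small $\delta$ the total is at least $-\frac29|\dot\xi|^2$, as required. Fix such a $\delta$.

**Step 2: $|\mathcal B(1)|\gtrsim\epsilon^{-\sigma}$.** There are $\gtrsim h^{-k}$ points of $h\mathbb Z^p$ with sum zero and $\|\xi\|_\infty\le1/(20p)$. For each $l<m$, divide the circle $\mathbb R/M^{-l}\mathbb Z$ into arcs of length $M^{l-2m}$, and classify the points by the arcs containing their $Y_l$.

There are $\prod_{l<m}M^{2m-2l}=M^{m(m-1)}$ classes, and differences within a class lie in $\mathcal B(1)$. Therefore
$$|\mathcal B(1)|\gtrsim M^{(2m-1)k-m(m-1)}=M^{2m\sigma}\asymp\epsilon^{-\sigma}.$$

**Step 3: each box of the cover contains $O(1)$ points of $\mathcal B(1)$.** Let the box of $N$ contain $\xi\in\mathcal B(1)$, and let $K$ be a large constant. Suppose that two coordinates $i>i'$ of $\xi$ are both at distance at least $(K+4)h$ from the endpoints of their intervals.

Consider the five points $\xi+th(\mathbf e_i-\mathbf e_{i'})$, $t=0,\dots,4$. If $m\ge2$, each step changes $s_1$ by $i-i'$ and every other $s_l$ by $O(1/M)$. For every $m$, all five points lie in $\mathcal B(5p)$ and in the box. By Step 1 and safety, their vertices belong to $\mathcal X(N)$.

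Each step increases $b_{ii'}$ by $\gtrsim1/M$. For $m=1$ this comes from $\ln\frac{1+\xi_i}{1+\xi_{i'}}$, since $h=1/M$. For $m\ge2$ that term still increases, and the factors $\chi$ add $\delta(i-i')^2/M+O(M^{-2})$.

On the other hand, the sum (2.1) is at most $\epsilon\le h/M$ at these vertices. So at each of them $\ln v_i$ is within $2/(KM)$ of $\ln L_i$ or $\ln U_i$, and likewise for $i'$. Two of the five vertices are near the same pair of endpoints. Their values of $b_{ii'}=\ln v_i-\ln v_{i'}$ differ by at most $4/(KM)$, a contradiction for large $K$.

Thus at least $p-1$ coordinates of $\xi$ lie within $O(h)$ of endpoints, and they determine the remaining coordinate. This leaves $O(1)$ possibilities. Together with Step 2, it proves the theorem. □

### 3.3. Comparison of algorithms

**Table 1.** Sharp worst-case exponents of $1/\epsilon$. The last row ignores logarithmic factors and allows overlapping boxes.

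| Denominator bounds | Common denominator | $p=2$ | $3$ | $4$ | $5$ | $10$ | $26$ |
|---|---|---|---|---|---|---|---|
| From feasibility | $d_p$ | 1 | 2 | 3 | 4 | 9 | 25 |
| Safe | $d_p$ | 1/2 | 1 | 2 | 3 | 8 | 24 |
| Safe | Chosen per box | 1/2 | 1 | 7/4 | 5/2 | 13/2 | 41/2 |

**Remark 3.4.** Safety cannot be dropped from the lower bounds. Partition $(\mu,b)$-space into cubes of side $\sqrt{\epsilon/k}$, each of which defines a node with $G\le\epsilon$. By Theorem 2.1, the map $(\mu,b)\mapsto\mu+b$ does not decrease distances between minimizers. Hence $O(\epsilon^{-k/2})$ of these cubes form an $\epsilon$-cover, whereas $\sigma>k/2$ for $p\ge4$.

## 4. Conclusions

The denominator bounds in the linear fractional relaxation affect its order of complexity. One refresh per node lowers the exponent from $p-1$ to $\max\{p-2,1/2\}$. Choosing the common denominator separately on overlapping boxes lowers it to $\sigma=p-\sqrt p+O(1)$. Neither value can be improved by safe nodes in its setting.

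Two questions remain open. For $p\ge4$, we do not know whether a single BB tree can attain $\sigma$; the best exponent for safe trees lies between $\sigma$ and $p-2$. Our lower bounds also do not cover tightening with the cutoff $\mathcal{UB}-\epsilon$, which may discard minimizers.

## References

1. B. Zhang, Y. Sun, Y. Qiao, Y. Gao, A linear fractional relaxation-based algorithm for solving sum-of-linear-ratios problems, *AIMS Math.*, **10** (2025), 22650–22677.
2. A. Charnes, W. Cooper, Programming with linear fractional functionals, *Nav. Res. Log. Q.*, **9** (1962), 181–186.
3. T. Matsui, NP-hardness of linear multiplicative programming and related problems, *J. Glob. Optim.*, **9** (1996), 113–119.
4. J. Falk, S. Palocsay, Image space analysis of generalized fractional programs, *J. Glob. Optim.*, **4** (1994), 63–88.
5. T. Kuno, A branch-and-bound algorithm for maximizing the sum of several linear ratios, *J. Glob. Optim.*, **22** (2002), 155–174.
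6. H. Luo, Y. Xu, H. Wu, G. Wang, A new branch-and-cut algorithm for linear sum-of-ratios problem based on SLO method and LO relaxation, *Comput. Optim. Appl.*, **90** (2025), 257–301.
7. Y. Puranik, N. Sahinidis, Domain reduction techniques for global NLP and MINLP optimization, *Constraints*, **22** (2017), 338–376.
8. A. Caprara, M. Locatelli, Global optimization problems and domain reduction strategies, *Math. Program.*, **125** (2010), 123–137.
9. R. Kannan, P. Barton, Convergence-order analysis of branch-and-bound algorithms for constrained problems, *J. Glob. Optim.*, **71** (2018), 753–813.
10. H. G. Pham, T. Mai, Constrained nested-logit pricing: An exact reformulation and global optimization method, arXiv:2611.09023, 2026.
11. B. Zhang, Y. Gao, Y. Qiao, Y. Sun, A nonlinear relaxation-strategy-based algorithm for solving sum-of-linear-ratios problems, *AIMS Math.*, **9** (2024), 25396–25412.
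12. B. Huang, P. Shen, An efficient global optimization algorithm for the sum of linear ratios problems based on a novel adjustable branching rule, *Comput. Optim. Appl.*, **91** (2025), 1339–1371.
13. S. Vavasis, Approximation algorithms for indefinite quadratic programming, *Math. Program.*, **57** (1992), 279–311.
14. S. Fitzpatrick, Representing monotone operators by convex functions, *Proc. Centre Math. Anal. Austral. Nat. Univ.*, **20** (1988), 59–65.
15. G. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.*, **29** (1962), 341–346.
16. G. Ewald, D. Larman, C. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, *Mathematika*, **17** (1970), 1–20.
17. F. John, Extremum problems with inequalities as subsidiary conditions, In: *Studies and essays presented to R. Courant*, New York: Interscience, 1948, 187–204.
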